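# On the Calibration of Convex Losses for Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric learning fits an embedding by minimizing a loss on pairs or triples of labeled examples, and then classifies with the learned distance. We determine when this procedure preserves the Bayes error, for convex losses and unrestricted embeddings. A pair loss prescribes an optimal squared distance $D(s)$ for two inputs whose labels agree with probability $s$. We prove that the loss is classification calibrated if and only if $D(s)=a_0-\sum_{k\ge1}a_ks^k$, where $a_1,a_2,\dots$ are nonnegative and not all zero. Thus the squared loss is calibrated, while the hinge, logistic and contrastive losses are not. No convex triplet loss is calibrated: one distribution on three points defeats all of them.

## 1 Introduction

Nearest-neighbor classifiers depend on a good notion of distance, and metric learning obtains one from data. It fits an embedding $f$ so that inputs with the same label are close and inputs with different labels are far apart. The embedding may be linear, kernelized or a neural network. The objective is usually the average of a loss over pairs [HCL06, GVS09, JWZ09] or triples [SKP15] of examples.

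Such an objective is a surrogate, since the quantity of interest is the error of the classifier built on $f$. The survey of Bellet, Habrard and Sebban [BHS13] lists the link between the two as an open problem, noting that results were available for linear classifiers but not for nearest neighbors. For ordinary classification losses, the basic form of this link is *calibration*: approaching the optimal surrogate risk should force the error to approach the Bayes error. Calibrated convex margin losses have a well-known characterization [Zha04, BJM06].

This paper gives the corresponding characterization for convex pair and triplet losses. The most common ones fail it. There are distributions for which every optimal embedding $f_*$ satisfies

$$\inf_\psi \mathbb P\big(\psi(f_*(X))\ne Y\big)>\inf_\psi \mathbb P\big(\psi(X)\neq Y\big),$$

even with unlimited data, capacity and embedding dimension. The reason is that the distances preferred by a loss may be jointly unrealizable. Some points then feel a net attraction at the optimum, and the cost of moving two such points apart can exceed the benefit of distinguishing their labels.

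### 1.1 Setup: Definitions, Notation and Assumptions

Let $(X,Y)\sim\mathbb P$ take values in $\mathbb R^p\times\{1,\dots,K\}$. Primes denote independent copies. Write $\eta(x)\in\mathbb R^K$ for the vector of posterior class probabilities, and

$$s(x,x')=\langle\eta(x),\eta(x')\rangle=\mathbb P(Y=Y'\mid X=x,\,X'=x').$$

An *embedding* is a Borel map $f$ from $\mathbb R^p$ to a separable infinite-dimensional Hilbert space. Put $t_f(x,x')=\|f(x)-f(x')\|^2$.

A *pair loss* charges $\ell_1(t)$ to a same-label pair at squared distance $t$, and $\ell_0(t)$ to a different-label pair. Its risk is

$$R(f)=\mathbb E\,C_{s(X,X')}\big(t_f(X,X')\big),\qquad C_s(t)=s\,\ell_1(t)+(1-s)\,\ell_0(t). \tag{1.1}$$

**Assumption 1.** The functions $\ell_0,\ell_1:[0,\infty)\to[0,\infty)$ are convex and continuous, $\ell_0$ is nonincreasing, and $\ell_1$ is nondecreasing and nonconstant.

Convexity in $t$ is the usual condition that makes Mahalanobis metric learning a convex program. We allow kinks, and we allow $\ell_0'(0)=-\infty$. For $s\in(0,1)$, let $D(s)$ be the smallest minimizer of $C_s$. We call $D$ the *link* of the loss.

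A *triplet loss* is a function $\varphi$, with risk

$$R(f)=\mathbb E\big[\varphi\big(t_f(X,X')-t_f(X,X'')\big)\,\big|\,Y=Y'\ne Y''\big]. \tag{1.2}$$

**Assumption 2.** The function $\varphi:\mathbb R\to[0,\infty)$ is convex and nondecreasing, and $\varphi(0)>\inf\varphi$.

The last condition only excludes losses for which a constant embedding is always optimal.

In either setting, let $R^*=\inf_fR(f)$. Let $L^*$ be the Bayes error, and define

$$L(f)=\inf_\psi\mathbb P\big(\psi(f(X))\ne Y\big).$$

No rule that sees the test point only through learned distances has error below $L(f)$. For a fixed finite-dimensional $f$, the $k$-nearest-neighbor rule with random tie-breaking attains $L(f)$ as $k\to\infty$ and $k/n\to0$, where $n$ is the sample size [Sto77].

**Definition 1 (Calibration).** A loss is *calibrated* if, for all $p$, $K$ and $\mathbb P$, every sequence of embeddings with $R(f_m)\to R^*$ satisfies $L(f_m)\to L^*$.

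### 1.2 Main Results

Our first result decides calibration for every convex pair loss.

**Theorem 1.** *A pair loss obeying Assumption 1 is calibrated if and only if*

$$D(s)=a_0-\sum_{k\ge1}a_ks^k\quad\text{on }(0,1),\qquad\text{with } a_1,a_2,\ldots\ge0\text{ not all zero.} \tag{1.3}$$

The criterion is easy to apply. In the following table, $m>0$ and $w>0$ are fixed.

| Loss | $\ell_1(t)$ | $\ell_0(t)$ | $D(s)$ | Calibrated |
|---|---|---|---|---|
| Hinge | $(1+t-m)_+$ | $(1+m-t)_+$ | $m+1$ for $s<\frac12$ | no |
| Logistic | $\log(1+e^{t-m})$ | $\log(1+e^{m-t})$ | $(m+\log\frac{1-s}{s})_+$ | no |
| Contrastive [HCL06] | $t$ | $(1-\sqrt t)_+^2$ | $(1-s)^2$ | no |
| Squared | $t^2$ | $(1-t)_+^2$ | $1-s$ | yes |
| Weighted squared | $wt^2$ | $(1-t)_+^2$ | $1-\frac{ws}{1-(1-w)s}$ | iff $w\le1$ |

In particular, any extra weight on same-label pairs destroys the calibration of the squared loss.

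Definition 1 concerns minimizing sequences, so one might hope that exact minimizers behave well. The next theorem shows that they need not.

**Theorem 2.** *Let a pair loss obey Assumption 1. Suppose that $D$ is strictly decreasing on $(0,\frac12)$ and that (1.3) fails. Then there are a distribution $\mathbb P$ and a number $\gamma>0$ such that $R^*$ is attained by a finite-dimensional embedding, and every minimizer $f$ satisfies $L(f)\ge L^*+\gamma$. If $\ell_0'(0)$ is finite, $\mathbb P$ can be taken to have finite support.*

For triplet losses, a single small example suffices.

**Theorem 3.** *There is a distribution with three inputs, three equally likely classes and $L^*=11/24$ that has the following properties.*

1. *For every $\varphi$ obeying Assumption 2, the risk (1.2) has a minimizer, and every minimizer satisfies $L(f)\ge1/2$.*
2. *For the hinge $\varphi(v)=(m+v)_+$ with $m>0$, almost surely every empirical risk minimizer satisfies $L(\hat f)=1/2$ for all large sample sizes.*

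*Both statements also hold with distances in place of squared distances.*

The empirical risk here averages over all triples of distinct sample indices with the label pattern in (1.2). Because the classes are balanced, (1.2) also equals the risk obtained by drawing an anchor, then a positive from its class, then a negative from the other classes.

The finitely supported examples apply directly to Mahalanobis metrics. If their inputs are placed at the standard basis vectors, every embedding of them is linear.

Finally, the positive half of Theorem 1 holds uniformly over distributions.

**Proposition 1.** *Under Assumption 1 and (1.3), there is a function $\omega$, depending only on the loss and with $\omega(\epsilon)\to0$ as $\epsilon\to0$, such that*

$$L(f)-L^*\le\sqrt2\,\big[K\,\omega\big(R(f)-R^*\big)\big]^{1/4}\quad\text{for all }\mathbb P\text{ and }f.$$

*For the squared loss one can take $\omega(\epsilon)=\epsilon$, and the exponent $1/4$ on the excess risk cannot be improved.*

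In Theorem 2, the number of classes and the gap $\gamma$ depend on the loss. We do not characterize calibration for a fixed $K$. Nonconvex losses, learned margins and objectives that preselect neighbors [WS09] are also outside our scope.

### 1.3 Relation to Prior Literature

Earlier theory of metric learning follows two main approaches.

The first bounds the metric-learning risk itself. Generalization bounds are known for Mahalanobis metrics [JWZ09, VB15, CGY16] and for metrics in a reproducing kernel Hilbert space [TCM+25]. Other results bound the error of a linear classifier by the risk of a learned similarity [BHS12, GY14]. These are informative when that risk is small, but they do not give convergence to the Bayes error under label noise. Our results concern the passage from *excess* risk to *excess* error.

The second approach identifies the optimal similarity pointwise, as a function of $s(x,x')$ [VBC18, ZWZ24]. Bao et al. [BSX+22] obtain excess-risk bounds for two classes and similarities of product form. In self-supervised learning, a representation that approximates the optimal similarity is known to be useful downstream [HWGM21, LM25], and Proposition 1 follows the same reasoning. It is also known that embeddings can express only certain similarities [OKS19]. Theorem 1 shows that, for convex pair losses, a link that Hilbert distances cannot realize always causes a loss of classification accuracy.

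Collapse of representations has been established in particular models. Examples are the merging of minority classes under cross-entropy with norm constraints [FHLS21], and the collapse of structure within a class under margin losses with noisy labels [LXWD21]. The device of pairing a dominant feature with a weak one, which appears in our proof of Theorem 3, was used by Liu and Ruan [LR24] to show that kernel dependence maximization can omit relevant variables.

Two of our tools are classical. Power series with nonnegative coefficients arise in Schoenberg's work on positive definite kernels [Sch42], and Lemma 2 adapts the finite-difference argument of Loewner and Horn [Hor69]. The optimality certificate in Section 2.2 is a positive semidefinite equilibrium stress in the sense of rigidity theory [Con82].

## 2 Proofs

We begin with Theorem 3, whose proof shows the mechanism in a small example (Section 2.1). We then prove Theorem 2 (Section 2.2) and Proposition 1 (Section 2.3), and deduce Theorem 1 (Section 2.4).

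### 2.1 Triplet losses

#### 2.1.1 The distribution and its risk

Let $X$ take three values, denoted $+$, $-$ and $0$, with probabilities $\frac16,\frac16,\frac23$. Set

$$\eta(+)=(\tfrac58,\tfrac38,0),\qquad\eta(-)=(\tfrac38,\tfrac58,0),\qquad\eta(0)=(\tfrac14,\tfrac14,\tfrac12).$$

Each class has probability $\frac13$, and $L^*=\frac13\cdot\frac38+\frac23\cdot\frac12=\frac{11}{24}$. The dominant feature is whether $X=0$, and the weak feature is the sign. The best classifier that ignores the sign has error $\frac12$.

Write $T_\pm=t_f(\pm,0)$ and $u=t_f(+,-)$. In (1.2), the triple $(x,x',x'')$ has weight proportional to

$$\mathbb P(x)\,\mathbb P(x')\,\mathbb P(x'')\sum_y\eta_y(x)\,\eta_y(x')\,\big(1-\eta_y(x'')\big).$$

Triples with $x'=x''$ contribute a constant. The other eighteen are the nine below and their mirror images under $+\leftrightarrow-$. The weights have been multiplied by $6^3\cdot64$.

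| Triple | Argument of $\varphi$ | Weight |
|---|---|---|
| $(+,-,+)$ | $u$ | 15 |
| $(+,+,-)$ | $-u$ | 19 |
| $(0,+,-)$ | $T_+-T_-$ | 34 |
| $(+,+,0)$ | $-T_+$ | 102 |
| $(+,-,0)$ | $u-T_+$ | 90 |
| $(0,0,+)$ | $-T_+$ | 320 |
| $(+,0,+)$ | $T_+$ | 30 |
| $(+,0,-)$ | $T_+-u$ | 34 |
| $(0,+,0)$ | $T_+$ | 192 |

Let $G(T_+,T_-,u)$ be the weighted sum of the eighteen terms. The risk is an increasing affine function of $G$.

#### 2.1.2 Proof of Theorem 3

The function $T\mapsto2\varphi(-T)+\varphi(T)$ is convex and coercive on $\mathbb R$. Replacing a negative $T$ by $-T$ does not increase it, so it has a minimizer $T_*\ge0$. Hence there is a subgradient $g\in\partial\varphi(T_*)$ with $g/2\in\partial\varphi(-T_*)$. Let $g_0$ be the left derivative of $\varphi$ at $0$. Assumption 2 gives $0<g_0\le g$.

Apply the subgradient inequality to each term at $(T_*,T_*,0)$. Use $g_0$ in the first three rows, $g/2$ in the next three and $g$ in the last three, and do the same for the mirror images. The linear term from the third row cancels that of its mirror image. The coefficient of each of $T_\pm-T_*$ is then

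$$(30+34+192)\,g-(102+90+320)\,g/2=0.$$

The coefficient of $u$ is $2(-4g_0+45g-34g)\ge14g$. Therefore

$$G(T_+,T_-,u)\ge G(T_*,T_*,0)+14g\,u\qquad\text{for }T_\pm,u\ge0. \tag{2.1}$$

The values $(T_*,T_*,0)$ are realized by an embedding into a line. So the minimum is attained, and every minimizer has $f(+)=f(-)$. This proves part 1.

For the hinge, $T_*=m$ and $g=1$. The term $\varphi(-T_\pm)$ exceeds its linear lower bound by $\frac12|T_\pm-m|$, so (2.1) improves to

$$G(T_+,T_-,u)\ge G(m,m,0)+14u+51|T_+-m|+51|T_--m|.$$

The empirical risk has the same form, and its weights converge almost surely to the population weights. After the same normalization, it differs from $G$ by a function whose Lipschitz constant tends to zero. Hence $(m,m,0)$ is eventually its unique minimizer, which proves part 2.

The argument is unchanged if $T_\pm$ and $u$ denote unsquared distances. ∎

### 2.2 Pair losses: the counterexample

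We first find a configuration in which every distance is optimal for its pair, and one point lies in the affine hull of the others. We then put two rare classes at that point and perturb the posteriors so that both are held there.

#### 2.2.1 Properties of the link

Let $M(s)$ be the set of minimizers of $C_s$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *Under Assumption 1, the following hold.*

*(a) For $s\in(0,1)$, $M(s)$ is a nonempty compact interval. The graph of $M$ over any compact subset of $(0,1)$ is compact, and $D$ is nonincreasing.*

*(b) If $0\le s<s'\le1$ and $M(s)\cap M(s')\ne\emptyset$, then $D$ is constant on $(s,s')$.*

*Suppose in addition that $D$ is strictly decreasing on $(0,\frac12)$.*

*(c) If $s\in(0,1)$, $t\in M(s)$ and $t>0$, there is $\kappa>0$ such that $\kappa(s'-s)\in\partial C_{s'}(t)$ for all $s'\in[0,1]$.*

*(d) For $0<\delta<\frac14$, the interval $J_\delta=[D(3\delta/2),D(\delta/2)]$ lies in $(0,\infty)$ and has $D(\delta)$ in its interior. Both losses are differentiable on $J_\delta$, and*

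$$C_s'(t)=\kappa(t)\,\big(s-\sigma(t)\big)\qquad(t\in J_\delta,\ s\in[0,1])$$

*for continuous functions $\kappa>0$ and $\sigma\in[\delta/2,3\delta/2]$.*

**Lemma 2.** *If $D$ is nonconstant and (1.3) fails, there are $n\ge4$, $s_0\in(0,1)$, numbers $x_1,\dots,x_n\in[0,1-\sqrt{s_0})$ and $c\in\mathbb R^n$ such that*

$$\sum_ic_i=0,\qquad\sum_{i\ne j}c_ic_j\,D(s_0+x_ix_j)>0.$$

We will also use an elementary topological fact.

**(T)** Let $I$ be a compact interval. A compact subset of $I\times\mathbb R^N$ whose fibers over $I$ are all nonempty and connected is connected.

Indeed, a partition of the set into two nonempty closed parts would project to such a partition of $I$.

#### 2.2.2 A degenerate configuration

For a symmetric array $t=(t_{ij})_{i,j=0}^n$ with zero diagonal, define the quadratic form

$$q_t(c)=-\tfrac12\sum_{i,j}c_ic_jt_{ij}\qquad\text{on }\Big\{c:\sum_ic_i=0\Big\}.$$

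By [Sch35], $t$ is the array of squared distances of Euclidean points $z_0,\dots,z_n$ if and only if $q_t$ is positive semidefinite. In that case $q_t(c)=\|\sum_ic_iz_i\|^2$. So the points are affinely independent exactly when $q_t$ is positive definite.

**Lemma 3.** *Under the hypotheses of Theorem 2, there are $n\ge4$, $\delta>0$, vectors $v_1,\dots,v_n\in[0,\infty)^2$ and points $z_0,\dots,z_n\in\mathbb R^{n-1}$ such that:*

1. *$2n\sqrt\delta<\min\{\frac14,\,1-\|v_i\|_1\}$ for all $i$;*
2. *$z_1,\dots,z_n$ are affinely independent;*
3. *$\|z_i-z_j\|^2\in M(\delta+\langle v_i,v_j\rangle)$ for $1\le i<j\le n$;*
4. *$\|z_0-z_i\|^2$ lies in the interior of $J_\delta$ for $1\le i\le n$.*

*Proof.* Take $n,s_0,x_i$ from Lemma 2. Put $w_i=(\sqrt{s_0-\delta},\,x_i)$, where $\delta<s_0$ is small enough that property 1 holds for the $w_i$. Then $\delta+\langle w_i,w_j\rangle=s_0+x_ix_j$.

Let $\Omega$ be the set of pairs $(\tau,t)$ with $\tau\in[0,1]$ and

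$$t_{0i}=D(\delta),\qquad t_{ij}\in M\big(\delta+\tau\langle w_i,w_j\rangle\big)\qquad(i,j\ge1,\ i\ne j).$$

It is connected by Lemma 1(a) and (T). At $\tau=0$ it contains the array with all off-diagonal entries equal to $D(\delta)>0$, whose form is positive definite. At $\tau=1$ it contains an array whose form takes a negative value, by Lemma 2.

The subset of $\Omega$ on which $q_t$ is positive definite is thus relatively open, nonempty and proper, so it is not closed. Choose $(\tau_k,t^k)$ in this subset converging to $(\tau_\infty,t^\infty)$, where $q_{t^\infty}$ is positive semidefinite with a null vector $c\ne0$. Since the entries of $c$ sum to zero, we can fix $i\ge1$ with $c_i\ne0$.

Adding $\theta$ to $t_{0i}$ and $t_{i0}$ changes the value of the form at $c'$ by $-\theta c'_0c'_i$. We claim that some $\theta$ with $D(\delta)+\theta$ in the interior of $J_\delta$ makes the modified $q_{t^\infty}$ take a negative value.

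- If $c_0\ne0$, take a small $\theta$ with the sign of $c_0c_i$ and evaluate at $c$.
- If $c_0=0$, take any small $\theta\ne0$ and evaluate at $c+\xi(e_0-e_i)$. The value is $-\theta c_i\xi+O(\xi^2)$, which is negative for a suitable small $\xi$.

Fix $k$ so large that the same modification of $t^k$ also gives a form with a negative value. As the added amount moves from $0$ to $\theta$, the smallest eigenvalue of the form passes through zero. At that moment the array is realized by affinely dependent points $z_0,\dots,z_n$.

The entries with both indices at least $1$ have not changed, so $z_1,\dots,z_n$ are affinely independent. Hence $z_0$ lies in their affine hull, which we identify with $\mathbb R^{n-1}$. Setting $v_j=\sqrt{\tau_k}\,w_j$ completes the proof. ∎

#### 2.2.3 Construction of the distribution

Fix the objects of Lemma 3. From now on, $\ell_0'$ and $\ell_1'$ denote right derivatives.

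**Inputs.** If $\ell_0'(0)$ is finite, let $\nu$ be the point mass at $z_0$. Otherwise, let $\nu$ be uniform on a ball around $z_0$ in $\mathbb R^{n-1}$, small enough that $\|u-z_i\|^2\in J_\delta$ for all $u$ in the ball and all $i\ge1$. In both cases,

$$\Lambda:=\sup_{u\in\operatorname{supp}\nu}\int(\ell_1'-\ell_0')\big(\|u-u'\|^2\big)\,\nu(du')<\infty. \tag{2.2}$$

In the second case, this holds because convexity gives $|\ell_0'(t)|\le\ell_0(0)/t$, and $\|u\|^{-2}$ is locally integrable in dimension $n-1\ge3$.

There are $n$ *heavy* inputs $1,\dots,n$, each of mass $1$. The *rare* inputs are the pairs $x=(u,b)$ with $u\in\operatorname{supp}\nu$ and $b\in\{\mathsf A,\mathsf B\}$. They carry the measure $\epsilon\rho$, where $\rho$ is the product of $\nu$ and the uniform law of $b$. Dividing all masses by $n+\epsilon$ gives the law of $X$. The intended minimizer is

$$f_*(i)=z_i,\qquad f_*(u,b)=u.$$

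**Labels.** There are two shared classes, one class for each unordered pair $\{i,j\}$ of heavy inputs, two classes $i'$ and $i''$ for each heavy input, and the two classes $\mathsf A,\mathsf B$. The posteriors depend on numbers $\delta_{ij}=\delta_{ji}\in(0,2\delta)$ and measurable functions $s_i(u)\in[\delta/4,2\delta]$, chosen below.

- The posterior $\eta(i)$ puts $v_i$ on the shared classes, $\sqrt{\delta_{ij}}$ on each class $\{i,j\}$, $\sqrt\delta$ on $i'$, and the remaining mass on $i''$.
- The posterior $\eta(u,b)$ puts $s_i(u)/\sqrt\delta$ on each class $i'$, and the remaining mass on $b$.

By property 1 of Lemma 3, these are probability vectors, and $\eta(u,b)$ gives mass at least $\frac34$ to $b$. The agreement probabilities include

$$s(i,j)=\delta_{ij}+\langle v_i,v_j\rangle\quad(i\ne j),\qquad s\big((u,b),i\big)=s_i(u).$$

For two rare inputs, $s(x,x')$ is a polynomial of degree two in the values $s_i(u)$ and $s_i(u')$. It depends on $b,b'$ only through whether they are equal. No agreement probability involving a rare input depends on the $\delta_{ij}$.

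**Choice of the functions $s_i$.** For rare inputs $x=(u,b)$ and $x'=(u',b')$, put

$$g(x,x')=C'_{s(x,x')}\big(\|u-u'\|^2\big),\qquad F(u)=\int g(x,x')\,(u-u')\,\rho(dx').$$

When $\nu$ is continuous, we ignore the null set $u=u'$. By symmetry, $F$ does not depend on $b$. We have $|g|\le\ell_1'-\ell_0'$, so (2.2) shows that $F$ is uniformly bounded and is a Lipschitz function of $(s_1,\dots,s_n)$ in the supremum norm. The constants do not depend on $\epsilon$.

Let $\alpha(u)\in\mathbb R^n$ be the barycentric coordinates of $u$ with respect to $z_1,\dots,z_n$, and let $\beta$ be the linear part of $\alpha$. Thus

$$\sum_i\alpha_i(u)=1,\quad\sum_i\alpha_i(u)z_i=u,\quad\sum_i\beta_i(v)=0,\quad\sum_i\beta_i(v)z_i=v.$$

With $\kappa$ and $\sigma$ from Lemma 1(d), consider the equations

$$s_i(u)=\sigma\big(\|u-z_i\|^2\big)+\frac{\lambda\,\alpha_i(u)+\epsilon\,\beta_i(F(u))}{\kappa\big(\|u-z_i\|^2\big)}. \tag{2.3}$$

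Fix $\lambda>0$ so small that $|\lambda\alpha_i/\kappa|\le\delta/8$ on $\operatorname{supp}\nu$. For all small $\epsilon$, the right side of (2.3) maps the complete metric space of measurable functions $\operatorname{supp}\nu\to[\delta/4,2\delta]^n$ into itself and is a contraction. Let $(s_i)$ be its fixed point.

Set $g(x,i)=C'_{s_i(u)}(\|u-z_i\|^2)$. By (2.3) and Lemma 1(d), this equals $\lambda\alpha_i(u)+\epsilon\beta_i(F(u))$. Consequently, every rare input $x=(u,b)$ satisfies

$$\sum_ig(x,i)=\lambda,\qquad\sum_ig(x,i)\,(u-z_i)+\epsilon F(u)=0. \tag{2.4}$$

The second identity says that the forces on $x$ balance. The first says that the heavy inputs exert a net attraction on it.

**Choice of the numbers $\delta_{ij}$.** For a square-integrable real function $h$ on the inputs, define

$$Q_0(h)=2\epsilon\sum_i\int g(x,i)\big(h(x)-h(i)\big)^2\rho(dx)+\epsilon^2\iint g(x,x')\big(h(x)-h(x')\big)^2\rho(dx)\rho(dx').$$

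The integrals converge absolutely by (2.2). Let $\bar h$ be the affine interpolation of the heavy values:

$$\bar h(i)=h(i),\qquad\bar h(u,b)=\sum_i\alpha_i(u)\,h(i).$$

Then $Q_0(\bar h)$ is a quadratic form in $h(1),\dots,h(n)$ with coefficients of order $O(\epsilon)$. It is unchanged when a constant is added to $h$, so its matrix has zero row sums. It can therefore be written as

$$Q_0(\bar h)=-\sum_{i\ne j}g_{ij}\big(h(i)-h(j)\big)^2,\qquad g_{ij}=g_{ji}=O(\epsilon). \tag{2.5}$$

Let $\kappa_{ij}$ be the constant of Lemma 1(c) for $s=\delta+\langle v_i,v_j\rangle$ and $t=\|z_i-z_j\|^2>0$. Set $\delta_{ij}=\delta+g_{ij}/\kappa_{ij}$. Then

$$g_{ij}\in\partial C_{s(i,j)}\big(\|z_i-z_j\|^2\big).$$

Finally, fix $\epsilon>0$ small enough that the contraction argument applies, every $\delta_{ij}$ lies in $(0,2\delta)$, and $4\epsilon\Lambda\le\lambda$. This completes the definition of $\mathbb P$.

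#### 2.2.4 Proof of Theorem 2

Put

$$Q(h)=Q_0(h)+\sum_{i\ne j}g_{ij}\big(h(i)-h(j)\big)^2.$$

Write $h=\bar h+r$, where $r$ vanishes on the heavy inputs. The bilinear form associated with $Q_0$ satisfies

$$Q_0(\bar h,r)=2\epsilon\int r(x)\Big[\sum_ig(x,i)\big(\bar h(x)-\bar h(i)\big)+\epsilon\int g(x,x')\big(\bar h(x)-\bar h(x')\big)\rho(dx')\Big]\rho(dx).$$

Since $\bar h$ is an affine function of $f_*$, the bracket vanishes by the second identity in (2.4). Together with (2.5), this gives $Q(h)=Q_0(r)$. The first identity in (2.4), the bound (2.2) and the inequality $(r(x)-r(x'))^2\le2r(x)^2+2r(x')^2$ now yield

$$Q(h)\ge(2\epsilon\lambda-4\epsilon^2\Lambda)\int r^2\,d\rho\ge\epsilon\lambda\int r^2\,d\rho. \tag{2.6}$$

Extend $Q$ to vector-valued maps by summing over coordinates. Each coordinate of $f_*$ has $r=0$, so $Q(f_*)=0$.

Let $f$ be any embedding with finite risk. It is square integrable, because $\ell_1$ grows at least linearly and $s_i(u)\ge\delta/4$. The numbers $g_{ij}$, $g(x,i)$ and $g(x,x')$ are subgradients of the corresponding functions $C_s$ at the squared distances of $f_*$. The pairs $(i,i)$ contribute the same amount for every embedding. Integrating the subgradient inequality and applying (2.6) gives

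$$(n+\epsilon)^2\big(R(f)-R(f_*)\big)\ge Q(f)-Q(f_*)\ge\epsilon\lambda\int\Big\|f(u,b)-\sum_i\alpha_i(u)f(i)\Big\|^2d\rho.$$

Hence $f_*$ is a minimizer, and every minimizer satisfies $f(u,\mathsf A)=f(u,\mathsf B)$ for $\nu$-almost every $u$.

At the rare location $u$, the Bayes classifier is correct with probability $\pi(u)\ge\frac34$, the posterior mass of the class $b$. A classifier that ignores $b$ is correct there with probability at most $\max\{\pi(u)/2,\frac14\}=\pi(u)/2$. Every minimizer therefore satisfies

$$L(f)-L^*\ge\frac38\cdot\frac{\epsilon}{n+\epsilon}.$$

When $\ell_0'(0)$ is finite, there are only $n+2$ inputs. ∎

### 2.3 Pair losses: proof of Proposition 1

Write $D=a_0-A$, with $A(s)=\sum_{k\ge1}a_ks^k$. Since $D\ge0$, we have $A(1)\le a_0$. So $D$ extends to a continuous, strictly decreasing function on $[0,1]$. By continuity, $D(s)$ minimizes $C_s$ at the endpoints too.

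**Step 1: the optimal risk.** Let $\Phi(\eta)=\big(\sqrt{a_k/2}\;\eta^{\otimes k}\big)_{k\ge1}$. Then

$$\|\Phi(\eta)-\Phi(\eta')\|^2=\tfrac12A(\|\eta\|^2)+\tfrac12A(\|\eta'\|^2)-A(\langle\eta,\eta'\rangle).$$

Assign orthonormal vectors to the dyadic cubes of side $2^{-m}$ in $\mathbb R^p$, and let $e_m(x)$ be the vector of the cube containing $x$. Define

$$f_m(x)=\Big(\Phi(\eta(x)),\ \sqrt{D(\|\eta(x)\|^2)/2}\;e_m(x)\Big).$$

These embeddings are uniformly bounded. If $x\ne x'$, then $t_{f_m}(x,x')=D(s(x,x'))$ for all large $m$. If $x=x'$, every embedding gives distance zero. Abbreviate $s=s(X,X')$ and $t_f=t_f(X,X')$. Bounded convergence identifies $R^*$ and gives, for every $f$,

$$R(f)-R^*=\mathbb E\big[\mathbf 1_{X\ne X'}\big(C_s(t_f)-C_s(D(s))\big)\big]. \tag{2.7}$$

**Step 2: distances determine agreement probabilities.** Let $\hat s(t)$ be $D^{-1}$ applied to the point of $[D(1),D(0)]$ nearest to $t$. Note that $\hat s(0)=1$. For $0<\gamma\le1$, put

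$$\theta(\gamma)=\min\big\{C_s(t)-C_s(D(s)):\ s\in[0,1],\ t\in[D(1),D(0)],\ |s-\hat s(t)|\ge\gamma\big\}.$$

This minimum over a compact set is positive. Otherwise some $t$ would minimize both $C_s$ and $C_{\hat s(t)}$, contradicting Lemma 1(b).

By convexity, moving $t$ to the nearest point of $[D(1),D(0)]$ does not increase $C_s(t)$. So for all $s\in[0,1]$ and $t\ge0$,

$$\big(s-\hat s(t)\big)^2\le\gamma^2+\frac{C_s(t)-C_s(D(s))}{\theta(\gamma)}.$$

With $\omega(\epsilon)=\inf_\gamma\{\gamma^2+\epsilon/\theta(\gamma)\}$, equation (2.7) gives

$$\mathbb E\big[\mathbf 1_{X\ne X'}\big(s-\hat s(t_f)\big)^2\big]\le\omega\big(R(f)-R^*\big). \tag{2.8}$$

For the squared loss, $C_s(t)-C_s(D(s))=(s-\hat s(t))^2$ on $[0,1]$, so (2.8) holds with $\omega(\epsilon)=\epsilon$.

**Step 3: the classification error.** Let $\bar\eta=\mathbb E[\eta(X)\mid f(X)]$, $r=\eta(X)-\bar\eta$ and $\Sigma=\mathbb E[rr^\top]$. Using independence and $\mathbb E[r\mid f(X)]=0$, we have

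$$\mathbb E\big[\langle r,r'\rangle\,s\big]=\|\Sigma\|_F^2,\qquad\mathbb E\big[\langle r,r'\rangle\,\hat s(t_f)\big]=0,\qquad\mathbb E\big[\langle r,r'\rangle^2\big]=\|\Sigma\|_F^2.$$

On the event $X=X'$, the product $\langle r,r'\rangle(s-\hat s(t_f))$ equals $\|r\|^2(s-1)\le0$. Hence, by Cauchy–Schwarz and (2.8),

$$\|\Sigma\|_F^2\le\mathbb E\big[\mathbf 1_{X\ne X'}\langle r,r'\rangle\big(s-\hat s(t_f)\big)\big]\le\|\Sigma\|_F\sqrt{\omega\big(R(f)-R^*\big)}.$$

Let $y^*$ and $\hat y$ index the largest coordinates of $\eta(X)$ and $\bar\eta$, respectively. Then $\eta_{y^*}(X)-\eta_{\hat y}(X)\le r_{y^*}-r_{\hat y}\le\sqrt2\|r\|$. Therefore

$$L(f)-L^*\le\sqrt{2\operatorname{tr}\Sigma}\le\sqrt2\,K^{1/4}\|\Sigma\|_F^{1/2},$$

which gives the stated bound.

**Step 4: sharpness.** Let $X=(B,U)$, where $B$ is a uniform sign and $U$ is independent and uniform on $(0,1]$. Set $\eta(X)=(\frac12+\gamma B,\frac12-\gamma B)$, so that $s=\frac12\pm2\gamma^2$. With orthonormal vectors $e_1,e_2,\dots$, take $f_N(X)=\frac12e_{\lceil NU\rceil}$. For the squared loss, $R(f_N)-R^*\to4\gamma^4$, whereas $L(f_N)-L^*=\gamma$. ∎

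### 2.4 Completing the proof of Theorem 1

If (1.3) holds, the loss is calibrated by Proposition 1. If (1.3) fails and $D$ is strictly decreasing on $(0,\frac12)$, it is not calibrated by Theorem 2. Since $D$ is nonincreasing, the only remaining case is that $D$ equals a constant $t$ on an open interval $I\subset(0,\frac12)$.

Choose $K\ge3$ and $a\in(\frac1K,\frac12)$ such that

$$\eta_0=\Big(a,a,\frac{1-2a}{K-2},\dots,\frac{1-2a}{K-2}\Big)$$

has $\|\eta_0\|^2\in I$. This is possible because $\|\eta_0\|^2$ ranges over $(\frac1K,\frac12)$. Take $X=(B,U)$ as in Step 4 above, and set $\eta(X)=\eta_0+\gamma B\,(1,-1,0,\dots,0)$. For small $\gamma>0$, all agreement probabilities lie in $I$, so $R^*\ge\mathbb E\,C_s(t)$.

The embeddings $f_N(X)=\sqrt{t/2}\;e_{\lceil NU\rceil}$ give squared distance $t$ with probability at least $1-1/N$, and distance zero otherwise. Hence $R(f_N)\to R^*$. But $f_N(X)$ is independent of $Y$, so $L(f_N)=1-a=L^*+\gamma$ for every $N$. The loss is not calibrated. ∎

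## Appendix A. Proofs of the Technical Lemmas

### A.1 Proof of Lemma 1

(a) The function $\ell_1$ tends to infinity, so $C_s$ is convex, continuous and coercive for $s>0$. The graph of $M$ is closed by joint continuity. It is bounded over compact subsets of $(0,1)$, because $s\,\ell_1(t)\le C_s(0)$ for $t\in M(s)$.

If $0<s<s'<1$, then $C_{s'}$ is a positive combination of $C_s$ and $\ell_1$. Both are nondecreasing on $[D(s),\infty)$, so $D(s')\le D(s)$.

(b) For $s<s''<s'$, the function $C_{s''}$ is a strict convex combination of $C_s$ and $C_{s'}$. Since these have a common minimizer, $M(s'')=M(s)\cap M(s')$.

(c) There are subgradients $g_1\in\partial\ell_1(t)$ and $g_0\in\partial\ell_0(t)$ with $sg_1+(1-s)g_0=0$. They satisfy $g_1\ge0\ge g_0$. If both vanished, $t$ would minimize every $C_{s'}$, and (b) would make $D$ constant. Thus $\kappa=g_1-g_0>0$, and $\kappa(s'-s)=s'g_1+(1-s')g_0\in\partial C_{s'}(t)$.

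(d) The claims about the position of $J_\delta$ follow from strict monotonicity. By (a) and (T), the graph of $M$ over $[\delta/2,3\delta/2]$ is connected. So each $t\in J_\delta$ belongs to $M(s)$ for some $s$ in that interval.

Let $d_-(s')$ and $d_+(s')$ be the left and right derivatives of $C_{s'}$ at $t$. Both are continuous and nondecreasing in $s'$, and $d_-(s)\le0\le d_+(s)$. If either loss had a kink at $t$, one of these two inequalities would be strict. Then $t$ would also minimize $C_{s'}$ for $s'$ slightly above $s$ (if $d_-(s)<0$) or slightly below $s$ (if $d_+(s)>0$). By (b), this contradicts strict monotonicity.

Both losses are therefore differentiable on $J_\delta$, and their derivatives are continuous there by convexity. By (c), $\kappa(t)=\ell_1'(t)-\ell_0'(t)$ is positive. The function $\sigma(t)=-\ell_0'(t)/\kappa(t)$ equals the value $s$ found above, so it lies in $[\delta/2,3\delta/2]$. ∎

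### A.2 Proof of Lemma 2

Suppose, for a contradiction, that

$$\sum_{i,j}c_ic_j\,D(s+x_ix_j)\le0 \tag{A.1}$$

for every $s\in(0,1)$, every finite family $x_i\in[0,1-\sqrt s)$ and every $c$ with $\sum_ic_i=0$. Diagonal terms are included in this sum.

Let $\zeta\ge0$ be smooth with compact support in $(0,1)$. The function $H(y)=\int\zeta(s)D(s+y)\,ds$ is smooth near $0$. Fix $k\ge1$, and take $x_i=ih$ and $c_i=(-1)^{k-i}\binom ki$ for $0\le i\le k$. The sum $\sum_ic_ii^l$ is $0$ for $l<k$ and $k!$ for $l=k$. For small $h>0$, inequality (A.1) and Taylor's theorem give

$$0\ge\sum_{i,j}c_ic_j\,H(h^2ij)=k!\,H^{(k)}(0)\,h^{2k}+O(h^{2k+2}).$$

Thus $H^{(k)}(0)\le0$. Since $\zeta$ was arbitrary, every distributional derivative of $D$ of positive order is a nonpositive measure. It follows that $D$ agrees almost everywhere with a smooth function, and by monotonicity it agrees everywhere.

Bernstein's theorem [Wid41, Chapter IV] states that a function on $(0,1)$ that is nonnegative together with all its derivatives is the sum of a power series about $0$ with nonnegative coefficients. Apply it to $-D'$ and integrate. Since $D$ is nonconstant, we obtain (1.3), a contradiction.

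So (A.1) fails for some $s_0$, $(x_i)$ and $c$. Replace each $x_i$ by $N$ copies, each with coefficient $c_i/N$. The full sum is unchanged and positive, while its diagonal part is $O(1/N)$. For large $N$, there are at least four points and the off-diagonal sum is positive. ∎
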